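\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\hS}{\widehat S}

\title{One Coin and One Sum: A Short Proof of the\\ Memory--Batch Lower Bound for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed stochastic bandit algorithms that run in $B$ batches and keep $W$ bits of memory. Huang, Lyu, Zhu and Huang proved that regret $\widetilde O(\sqrt{KT})$ over a long horizon $T$ requires $B=\Omega(K/W)$, even if the batch boundaries are chosen adaptively. Their proof develops a localized change of measure for adaptive sampling and then bounds a mutual information from both sides.

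We prove their theorem in about one page, without either of these components. We need only the textbook bound for telling a fair coin from a biased one, Markov's and Jensen's inequalities, and the binomial theorem. The argument also sharpens the conclusion: regret $o(K^{1/3}T^{2/3})$ forces $(B-1)W\ge(1-o(1))(K-1)$, which is essentially one bit per arm.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner faces $K$ arms with unknown means $\mu_1,\dots,\mu_K$. It pulls arms $A_1,\dots,A_T$, sees a random reward after each pull, and is judged by the expectation of
\[
\Reg_T:=\sum_{t=1}^T\Bigl(\max_i\mu_i-\mu_{A_t}\Bigr).
\]
An unconstrained learner can guarantee expected regret $\widetilde O(\sqrt{KT})$, and this is optimal up to logarithms~\cite{LS20}. We are interested in learners that are restricted in two ways.

\paragraph{Space constraint.}
Whatever the learner remembers about past rewards has to fit in $W$ bits.

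\paragraph{Adaptivity constraint.}
The learner plays in $B$ batches and fixes all pulls of a batch before the batch starts. On an \emph{adaptive grid}, it also chooses the length of the batch at that moment.

\medskip
Either restriction alone costs little. Logarithmic memory is enough for a fully adaptive learner~\cite{LPSY18}, and $O(\log\log T)$ batches are enough for a learner with unlimited memory~\cite{PRCS16,GHRZ19}. Huang, Lyu, Zhu and Huang discovered that the two savings cannot be combined.

\begin{theorem}[Informal; \cite{HLZH26}]
\label{thm:informal}
When $T$ is large enough, a learner with $W$ bits of memory needs $B=\Omega(K/W)$ batches to guarantee regret $\widetilde O(\sqrt{KT})$, even on an adaptive grid.
\end{theorem}

Section~\ref{sec:lower} contains the formal statement.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A short proof.} We prove Theorem~\ref{thm:informal} in the model and the full parameter range of~\cite{HLZH26}, for randomized algorithms and adaptive grids. No result of that paper is used.
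\item \textbf{One bit per arm.} The original bound is $BW\ge\gamma_0K-\frac12\log_2(2K)$ for even $K$, with the unoptimized constant $\gamma_0\approx0.0018$. With no extra work, our proof gives $(B-1)W\ge\gamma_0(K-1)$ for all $K\ge2$ and any fixed $\gamma_0<1$. Only the constant in the horizon condition depends on $\gamma_0$.
\end{itemize}

\subsection{Technical Overview}

Following~\cite{HLZH26}, we hide a set $S$ of good arms, of mean $1/2$, among bad arms of mean $0$, and we compare $S$ with the set $\hS$ of arms pulled more than $n$ times.

\paragraph{One coin.}
Low regret forces $\hS$ to be close to $S$. Bad arms are too expensive to pull often. For a good arm $j$, we feed the algorithm $n$ tosses of an unknown coin as the rewards of $j$, and watch whether it asks for another. If the coin is slightly biased upward, then $j$ is the best arm, so the algorithm almost always asks. Since $n$ tosses cannot reveal so small a bias, it almost always asks when the coin is fair too. The only laws compared here are those of $n$ independent tosses. This takes the place of the prefix $\chi^2$ inequality, its event-restricted form, and the supporting measurability lemma in~\cite[Section~4.1 and Appendix~A.1]{HLZH26}.

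\paragraph{One sum.}
Given the random seed, $\hS$ comes from a list of at most $2^{(B-1)W}$ sets that does not depend on $S$. We weight each set on the list by an exponential of its distance to $S$, and bound the weight of $\hS$ by the weight of the whole list. This discards all dependence of $\hS$ on $S$, so we never have to measure that dependence. The expected total weight can be computed exactly, and Jensen's inequality ends the proof. One display thus takes the place of the prior entropy estimate, Bayes errors, Fano's inequality, chain rules and conditional data processing in~\cite[Sections~4.2--4.3]{HLZH26}.

\paragraph{Organization.}
Section~\ref{sec:related} traces the ideas we use, Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:lower} gives the proof. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\paragraph{Limited adaptivity and limited space.}
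Batched regret minimization was analyzed for two arms in~\cite{PRCS16} and for $K$ arms in~\cite{GHRZ19}. Bandits with finite memory were studied by Cover~\cite{Cov68}, and Liau et al.~\cite{LPSY18} gave a low-regret algorithm that stores a constant number of words.

\paragraph{Joint constraints.}
The closest work is~\cite{HLZH26}, which introduced the joint model, proved Theorem~\ref{thm:informal}, and gave an algorithm matching it up to logarithms. We do not revisit that algorithm. Lyu and Huang~\cite{LH26} extended the trade-off to Lipschitz bandits. Their lower bound uses a prior made of independent bits and balances two sources of regret, as ours does. It retains the localized change of measure and the mutual-information argument.

\paragraph{Our proof.}
Four ideas below come from~\cite{HLZH26}: the instances with means $0$, $1/2$ and $1/2+\Delta$; thresholding the pull counts; the observation that only the first $n$ rewards of an arm affect whether it crosses the threshold; and the observation that the seed and the boundary states determine all actions.

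The tools that we substitute for the rest are classical. Reductions from coin testing to bandit problems appear in~\cite{EMM02,CCZZ17}, and comparing two instances on the event that an arm is rarely pulled is the method of~\cite{LR85,MT04}. Our last step amounts to the converse of Shannon's rate--distortion theorem for fair bits~\cite{Sha59}, also familiar from random access codes~\cite{ANTV02}. We prove it directly, with the device commonly used for maximal inequalities~\cite[Section~2.5]{BLM13}. What we add is the observation that these elementary tools suffice for the full theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, use $\sd$ for symmetric difference, and let $H_b(\delta)=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)$. Logarithms without a subscript are natural. The class $\mathcal V_{\Ber}$ consists of the $K$-armed instances in which each pull of arm $i$ returns a fresh $\Ber(\mu_i)$ reward. The reward in round $t$ is $R_t$, and $N_i$ is the total number of pulls of arm $i$.

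\subsection{Space-bounded and batched bandits}

We use the model of~\cite{HLZH26}. A \emph{$B$-batch, $W$-bit algorithm} has states $M_t$ in a set $\mathcal M$ with $|\mathcal M|\le2^W$, a fixed initial state $M_0$, and free access to a random seed $U$ independent of the instance. Its boundaries $0=t_0<t_1<\dots<t_B=T$ and its actions are given by measurable maps
\begin{equation}
\label{eq:model}
\begin{aligned}
t_b&=\psi_b(t_{b-1},M_{t_{b-1}},U) &&\text{for } 1\le b<B,\\
A_t&=\rho_{b,t}(t_{b-1},M_{t_{b-1}},U) &&\text{for } 1\le b\le B,\ t_{b-1}<t\le t_b.
\end{aligned}
\end{equation}
The state evolves as $M_t=\phi_t(M_{t-1},U,A_t,R_t)$. Static grids are the special case in which $\psi_b$ ignores the state.

\subsection{Testing a coin}

\begin{fact}
\label{fact:coin}
Let $0<\Delta<1/2$. If a randomized test sees $m$ independent tosses of a coin, then its acceptance probabilities for a $\Ber(1/2)$ coin and a $\Ber(1/2+\Delta)$ coin differ by at most $2\Delta\sqrt m$.
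\end{fact}

\begin{proof}
Pinsker's inequality~\cite{BLM13} states that $|\E_Pf-\E_Qf|\le\sqrt{\KL(P\|Q)/2}$ for every $[0,1]$-valued $f$. Let $f$ be the acceptance probability given the tosses. Since $\log(1+x)\le x$, the divergence of the biased tosses from the fair ones is
\[
m\Bigl[(\tfrac12+\Delta)\log(1+2\Delta)+(\tfrac12-\Delta)\log(1-2\Delta)\Bigr]\le4m\Delta^2.\qedhere
\]
\end{proof}

\section{The Lower Bound on Batch Complexity}
\label{sec:lower}

The theorem of~\cite{HLZH26} has one hypothesis on the regret and another on the horizon. It is convenient to merge them.

\begin{theorem}[Formal]
\label{thm:main}
Let $T\ge K\ge2$ and $0<\varepsilon\le1/6$. If an adaptive-grid $B$-batch, $W$-bit algorithm satisfies
\begin{equation}
\label{eq:regret}
\sup_{\nu\in\mathcal V_{\Ber}}\E_\nu[\Reg_T]\le\varepsilon^2K^{1/3}T^{2/3},
\end{equation}
then
\[
(B-1)W\ge\bigl(1-H_b(3\varepsilon)\bigr)(K-1).
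\]
\end{theorem}

The formal version of~\cite[Theorem~1]{HLZH26} is the following statement, for even $K$ and one value of $\gamma_0$.

\begin{corollary}
\label{cor:original}
For every $\gamma_0\in(0,1)$ there is a constant $c$ with the following property. Let $K\ge2$, $C\ge1$ and $T\ge c\,C^6K\log^6T\log^6K$. If an adaptive-grid $B$-batch, $W$-bit algorithm satisfies
\begin{equation}
\label{eq:original}
\sup_{\nu\in\mathcal V_{\Ber}}\E_\nu[\Reg_T]\le C\sqrt{KT}\log T\log K,
\end{equation}
then
\[
B\ \ge\ 1+\frac{\gamma_0(K-1)}{W}\ \ge\ \frac{\gamma_0K-\frac12\log_2(2K)}{W}.
\]
In particular, $B=\Omega(K/W)$.
\end{corollary}

Fix an algorithm as in Theorem~\ref{thm:main}, and put
\[
k:=K-1,\qquad n:=(T/K)^{2/3},\qquad \Delta:=\varepsilon/\sqrt n.
\]
Then $1\le n\le T/K\le T/2$ and $\Delta\le1/6$. The regret bound in~\eqref{eq:regret} can be written in two ways:
\begin{equation}
\label{eq:budget}
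\varepsilon^2K^{1/3}T^{2/3}=\varepsilon^2Kn=\varepsilon\Delta T.
\end{equation}

\begin{definition}[Hard instances and often-pulled arms]
For $S\subseteq[k]$, let $\nu_S\in\mathcal V_{\Ber}$ give mean $1/2$ to the arms in $S\cup\{K\}$ and mean $0$ to all others. For a run of the algorithm, let
\[
\hS:=\{j\in[k]:N_j>n\}.
\]
\end{definition}

Arm $K$ is always good so that the best mean is $1/2$ even when $S$ is empty.

\paragraph{Proof roadmap.}
Section~\ref{subsec:recover} uses only the regret bound and shows that $\hS$ is close to $S$. Section~\ref{subsec:sum} shows that this closeness requires many sequences of boundary states.

\subsection{Low Regret Reveals the Good Arms}
\label{subsec:recover}

\begin{lemma}
\label{lem:recover}
For every $S\subseteq[k]$, we have $\E_{\nu_S}|\hS\sd S|\le\varepsilon k+4\varepsilon|S|$.
\end{lemma}

\begin{proof}
Under $\nu_S$, each arm in $\hS\setminus S$ contributes at least $n/2$ to the regret. By~\eqref{eq:budget} and $K\le2k$,
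\[
\E_{\nu_S}|\hS\setminus S|\le2\varepsilon^2K\le\varepsilon k.
\]
It remains to show that $\P_{\nu_S}(N_j\le n)\le4\varepsilon$ for each $j\in S$.

Let $\nu'$ be $\nu_S$ with the mean of arm $j$ raised to $1/2+\Delta$. Under $\nu'$, a run with $N_j\le n$ pulls other arms at least $T/2$ times, and so has regret at least $\Delta T/2$. Markov's inequality and~\eqref{eq:budget} give $\P_{\nu'}(N_j\le n)\le2\varepsilon$.

Now consider the following test on $\lfloor n\rfloor$ tosses of a coin. Draw a seed and run the algorithm. Answer successive pulls of arm $j$ with successive tosses, and answer all other pulls with fresh samples from $\nu_S$. Stop and reject if the algorithm pulls $j$ when no toss is left; otherwise accept. Until it stops, this is an exact simulation of $\nu_S$ if the coin is fair, and of $\nu'$ if the coin is $\Ber(1/2+\Delta)$. The two acceptance probabilities are therefore $\P_{\nu_S}(N_j\le n)$ and $\P_{\nu'}(N_j\le n)$. By Fact~\ref{fact:coin},
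\[
\P_{\nu_S}(N_j\le n)\le2\varepsilon+2\Delta\sqrt n=4\varepsilon.\qedhere
\]
\end{proof}

\subsection{From Good Arms to Batch Complexity}
\label{subsec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $S$ uniformly from all subsets of $[k]$, independently of $U$, and run the algorithm on $\nu_S$. Put $\delta:=3\varepsilon\le1/2$. Since $\E|S|=k/2$, Lemma~\ref{lem:recover} gives $\E|\hS\sd S|\le\delta k$.

Applying~\eqref{eq:model} for $b=1,\dots,B$ in turn computes every boundary and every action from $U$ and $\mathbf M:=(M_{t_1},\dots,M_{t_{B-1}})$. Hence $\hS=g(U,\mathbf M)$ for a measurable map $g$ that does not depend on $S$. (Let $g=\varnothing$ on arguments that yield no valid grid.)

The function $w(x):=\delta^x(1-\delta)^{k-x}$ is positive, convex and nonincreasing. For any fixed $D\subseteq[k]$, the set $D\sd S$ is uniformly distributed, so
\begin{equation}
\label{eq:binomial}
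\E\,w(|D\sd S|)=2^{-k}\sum_{d=0}^k\binom kd\delta^d(1-\delta)^{k-d}=2^{-k}.
\end{equation}
Therefore
\[
\boxed{\;
2^{-kH_b(\delta)}=w(\delta k)
\le\E\,w(|\hS\sd S|)
\le\sum_{\mathbf m\in\mathcal M^{B-1}}\E\,w\bigl(|g(U,\mathbf m)\sd S|\bigr)
\le2^{(B-1)W-k}.\;}
\]
The first inequality uses monotonicity and Jensen's inequality. The second bounds the term $\mathbf m=\mathbf M$ by the sum of all terms. The third applies~\eqref{eq:binomial} to each term conditionally on $U$, which is independent of $S$. Taking logarithms proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Choose $\varepsilon\in(0,1/6]$ with $1-H_b(3\varepsilon)\ge\gamma_0$, and let $c:=\varepsilon^{-12}$. For $T=1$, condition~\eqref{eq:original} asks for zero regret on every instance, which is impossible. For $T\ge2$, the horizon condition gives $T\ge(6\log2)^{12}K\ge K$. It also gives $C\log T\log K\le\varepsilon^2(T/K)^{1/6}$, so~\eqref{eq:original} implies~\eqref{eq:regret}. Theorem~\ref{thm:main} now yields the first inequality. The second follows from $\gamma_0<1\le\frac12\log_2(2K)$.
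\end{proof}

The same substitution handles any regret bound $\lambda\sqrt{KT}$ with $\lambda\ge1$ and $T\ge c\lambda^6K$, and hence every rate allowed in Theorem~\ref{thm:informal}. This completes the proof; the remark below only explains the hypothesis.

\begin{remark}[The horizon condition is nearly necessary]
\label{rem:horizon}
The scale in~\eqref{eq:regret} is that of the standard explore-then-commit algorithm~\cite[Chapter~6]{LS20}. Let $\ell=\log(2K)$, suppose $T>8K\ell$, and put $m=\lceil(T/K)^{2/3}\ell^{1/3}\rceil$. Pull each arm $m$ times in turn, remembering only the current reward count and the best count and arm so far. Then commit to that arm. On $\mathcal V_{\Ber}$ this takes two batches and $O(\log T)$ bits. The empirical means satisfy $\E\max_i|\widehat\mu_i-\mu_i|\le\sqrt{\ell/(2m)}$ by Hoeffding's lemma and the sub-Gaussian maximal inequality~\cite[Chapter~2]{BLM13}. So the expected regret is at most
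\[
Km+T\sqrt{2\ell/m}\le4(K\ell)^{1/3}T^{2/3}.
\]
This meets~\eqref{eq:original} whenever $T\le4^{-7}C^6K\log^6T\log^4K$. For fixed $C$ and large $K$, the horizon condition in Corollary~\ref{cor:original} therefore cannot be relaxed by more than a factor $O(\log^2K)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The memory--batch lower bound has a short explanation. The arms that a low-regret learner pulls often are nearly the good arms, so the learner needs almost as many action sequences as there are sets of good arms. With $B$ batches and $W$ bits it has at most $2^{(B-1)W}$ sequences per seed. Nothing else about the two constraints enters the proof. The argument does not close the polylogarithmic gap between one bit per arm and the value of $BW$ attained by the algorithm of~\cite{HLZH26}.

\end{document}
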